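# Complete Context-Triggered MPC for Almost-Sure Reach-Avoid-Stay under Bounded Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems with bounded i.i.d. noise that must fulfil reach-avoid-stay tasks with probability one. An environment may switch the task or keep it forever. Input and safe sets are compact, targets are closed, and none of them need be convex. Suppose that the additive noise has a density that is positive almost everywhere on its support, and that the boundary of the support has zero volume. We then construct a finite-horizon model predictive controller that is feasible at a state if and only if some policy, possibly randomized and history-dependent, succeeds from that state. It stays feasible under all disturbances and permitted switches, and its arrival times have uniformly geometric tails. Its constraints come from finitely many invariant-set computations, each of which may be an infinite iteration. For a single task with convex data, we give an explicit horizon that does not depend on the dynamics. For stabilizable systems with an arbitrary bounded noise law, a finite iteration yields a correct controller that covers every state from which an arbitrarily slightly tightened problem is solvable.

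## 1. Introduction

Context-triggered control divides a temporal logic task between two layers. A logical layer selects a reach-avoid-stay (RAS) objective, and a continuous layer realizes it [2]. Any state at which the continuous controller is infeasible is lost to the whole architecture, so the size of its feasible set matters.

Bahari Kordabad, Nayak, Soudjani and Schmuck [1] proposed robust model predictive control (MPC) for the continuous layer of a stochastic linear system. Their main theorem [1, Thm. 9] gives feasibility on a terminal set, recursive feasibility along the nominal dynamics, avoidance, and a reachability certificate. They assume convex target and avoid sets, a robustly invariant target, and a terminal decrease condition. We ask whether MPC can succeed wherever *any* controller can.

To see the difficulty, imagine a robot that must jump across a forbidden strip. From every position at which it can safely aim, the jump is slightly too long. It can nevertheless wait until the noise pushes it closer to the edge, and then jump. This succeeds almost surely, although neither a nominal nor a worst-case prediction ever reaches the other side (Example 15). Nominal predictions can also err in the opposite direction, and declare feasible a state from which every controller fails with positive probability (Example 14).

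We therefore treat the noise in two ways. Safety is enforced against all disturbances. Progress is planned with disturbances that the optimizer chooses, subject to a margin. The margin allows the plan to be repaired whenever the real disturbance is close to the chosen one. As a result we need no continuity of the value function, a property that state constraints can destroy [3].

**Related Work.** Tube and variable-horizon MPC guarantee convergence or arrival for all disturbance sequences [4, 5, 6], so their guarantees are confined to states that are winning in the worst case. Invariance constraints give recursive feasibility on maximal safe sets [7], also under mode switches [8], but do not by themselves give arrival. Almost-sure convergence has been derived from input-to-state stability [9]. The architecture of [10] optimizes finite-horizon probabilities on a grid. The converse certificate theorems of [11, 12] concern a given stochastic system without inputs.

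Abstraction methods approximate almost-sure winning regions from inside and outside [13], and the refinement scheme of [14] is complete if it terminates. Completeness up to perturbations is studied in [15, 16]. The closest work on exactness is by Nazeri, Abate, Schmuck and Soudjani [17]. For reach-avoid objectives, they characterize a *fair* winning domain, assuming finitely many inputs, o-minimal data, box-shaped noise and finite convergence of a fixed point. That domain is contained in the almost-sure one. We characterize the almost-sure region itself, include staying and switching, and prove that a finite horizon suffices. Unlike [17], we need closed sets and continuous dynamics.

Several ingredients are borrowed. The switch to a local controller and the use of the value function as a certificate follow [1]. Charging for the length of a plan follows [5]. Removing traps and examining limit sets adapt the end-component analysis of finite Markov decision processes [18]. Other debts are noted where they occur.

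**Contributions.** Throughout, input and safe sets are compact, targets are closed, and switches are permitted on open sets but never forced.

▷ Under nondegenerate noise (Assumption 1), we construct an MPC whose feasible set equals the almost-sure winning region. No controller has a larger domain of validity (Theorem 10 and Corollary 11).

▷ We prove recursive feasibility under actual disturbances and switches, and geometric tails for arrival. Convexity, invariance of the target and a terminal decrease condition are not required (Theorem 9).

▷ For one task with convex data and nondegenerate noise, we give an explicit horizon, which is asymptotically tight within a factor of two (Theorem 12).

▷ For any bounded noise law and a stabilizable system, we give a finite construction that is complete up to a prescribed tightening (Theorem 13).

**Outline.** Section 2 states the problem, and Section 3 derives necessary conditions. Section 4 presents the controller and the main result. Section 5 treats two settings with explicit horizons. Section 6 contains examples, and Section 7 concludes.

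## 2. Preliminaries

Fix norms on the state and input spaces, and use their maximum on the product. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$ and $\operatorname{vol}$ the Lebesgue measure. Sums and differences of sets are taken elementwise, and $E\ominus D:=\{z: z+D\subseteq E\}$. The system is

$$x_{k+1}=z_k+d_k,\qquad z_k=f(x_k,u_k):=Ax_k+Bu_k,\qquad u_k\in U, \tag{1}$$

where $U$ is nonempty and compact. The $d_k$ are i.i.d., and their law $\mu$ has compact support $D$. In the notation of [1], $d_k=Cw_k$. The following assumption is used only where stated.

**Assumption 1 (Nondegenerate Noise).** The law $\mu$ has a density that is positive almost everywhere on $D$, and $\operatorname{vol}(\partial D)=0$.

It implies $\mu(\operatorname{int}D)=1$ and $\operatorname{vol}(\operatorname{int}D)=\operatorname{vol}(D)>0$. It holds, for example, for the robot of [1] when the noise is uniform on its box.

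### 2.1. Context-Triggered Specifications

Let $Q$ be a finite set of contexts. Context $q$ has a closed target $R_q$ and a nonempty compact safe set $S_q$, such as a compact workspace with open obstacles removed. A switch from $q$ to $q'$ is permitted on an open guard $G_{qq'}$, with $G_{qq}=\mathbb R^n$.

An *environment* chooses $q_{k+1}$, subject to $x_{k+1}\in G_{q_kq_{k+1}}$, as a Borel function of the history up to $x_{k+1}$. A *policy* draws $u_k$ from a Borel kernel given the history up to $(x_k,q_k)$. The disturbance $d_k$ is independent of the $\sigma$-algebra $\mathcal F_k$ generated by the history up to $u_k$. To *freeze* an environment after time $k$ means to keep its choices up to time $k$ and make no later switch.

With $\Box$ for "always" and $\Diamond$ for "eventually", the specification is

$$\phi=\bigwedge_{q\in Q}\Big(\Box(q\Rightarrow S_q)\ \wedge\ (\Diamond\Box q\Rightarrow\Diamond\Box R_q)\Big). \tag{2}$$

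For one context, this is the RAS task $\Box S\wedge\Diamond\Box R$ addressed by [1, Thm. 9].

### 2.2. Problem Formulation

A policy *wins* from $(x_0,q_0)$ if $\phi$ holds almost surely against every environment. Let $\mathrm{Win}_q$ be the set of $x$ such that some policy wins from $(x,q)$.

**Problem 2.** Find a finite-horizon MPC that wins from $(x,q)$ for every $q\in Q$ and every $x\in\mathrm{Win}_q$.

## 3. From Specifications to Invariant Sets

It is convenient to constrain the nominal successors $z_k$. For compact $E\subset\mathbb R^n$, put

$$\Gamma(E):=\{(x,u)\in\mathbb R^n\times U: f(x,u)\in E\},\qquad \operatorname{Pre}(E):=\{x:\exists u,\ (x,u)\in\Gamma(E)\}.$$

Since $U$ is compact, $\operatorname{Pre}(E)$ is closed, and $\operatorname{Pre}$ commutes with decreasing intersections of compact sets.

A *family* $Z=(Z_q)_{q\in Q}$ consists of compact, possibly empty, sets. Define

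$$Y_q(Z):=S_q\cap\operatorname{Pre}(Z_q),$$

$$\Phi(Z)_q:=\{z\in Z_q:\ (z+D)\cap G_{qq'}\subseteq Y_{q'}(Z)\text{ for all }q'\}. \tag{3}$$

The guards are open, so $\Phi(Z)$ is again a family. We call $Z$ *invariant* if $\Phi(Z)=Z$, in which case $Z_q+D\subseteq Y_q(Z)\subseteq S_q$. By monotonicity and the intersection property,

$$\operatorname{Inv}(Z):=\bigcap_{i\ge0}\Phi^i(Z)$$

is the largest invariant family inside $Z$. This is the classical construction of [19], with switches as in [8].

For staying, consider the condition

$$F+D\subseteq R_q\cap\operatorname{Pre}(F). \tag{4}$$

It is preserved under unions, and under taking the closure of a bounded set. Hence every compact $E$ has a largest subset $\operatorname{Ker}_q(E)$ satisfying (4), and this subset is compact.

A policy with a given initial condition *respects* $Z$ if, against every environment, almost surely $z_k\in Z_{q_k}$ for all $k$.

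**Lemma 3.** Let a policy win from $(x_0,q_0)$.

(a) It respects $(S_q\ominus D)_q$.

(b) If it respects $Z$, then it respects $\Phi(Z)$ and $\operatorname{Inv}(Z)$.

(c) Against every environment, almost surely on the event that $q_k=q$ eventually, the set $\Omega$ of limit points of $(z_k)$ is nonempty, compact and satisfies (4).

*Proof.* Let $Y_q$ be closed sets such that, against every environment, almost surely $x_k\in Y_{q_k}$ for all $k$. We claim that almost surely $(z_k+D)\cap G_{q_kq'}\subseteq Y_{q'}$ for all $k$ and $q'$.

Otherwise there are an environment and $k,q,q'$ such that, with positive probability, $q_k=q$ and $z_k+D$ meets the open set $O=G_{qq'}\setminus Y_{q'}$. Since $D$ is the support of $\mu$, the event $\{q_k=q,\ x_{k+1}\in O\}$ has positive probability. Modify the environment so that it chooses $q_{k+1}=q'$ whenever this is permitted, and makes no other switch after time $k$. Then $x_{k+1}\notin Y_{q_{k+1}}$ with positive probability, a contradiction.

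The claim with $Y_q=S_q$ and $q'=q_k$ gives (a). With $Y_q=Y_q(Z)$, it shows that $\Phi(Z)$ is respected, and iterating gives (b).

For (c), we use Lévy's conditional Borel–Cantelli lemma, as in [17, Thm. 3.3]. It states that events $E_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty\}$ [20, §12.15]. Apply it to $E_k=\{z_k\in O_1,\ d_k\in O_2\}$, for all members $O_1,O_2$ of a countable base with $\mu(O_2)>0$. It follows that, almost surely, every $(z,d)\in\Omega\times D$ is a limit point of $(z_k,d_k)$.

Along the corresponding subsequence, $x_{k+1}\to z+d$. Since $x_k\in R_q$ eventually, $z+d\in R_q$. Along a further subsequence, $u_{k+1}\to u\in U$, so $f(z+d,u)\in\Omega$. This proves (4). Finally, $(z_k)$ is bounded by (a), so $\Omega$ is nonempty and compact. ∎

## 4. Realizing the Winning Region via Certificates

### 4.1. Plans and Set Certificates

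Under Assumption 1, a plan must not rely on a move that is available only from a null set of states. For compact $E$ and $\eta>0$, define the compact set

$$P^E_\eta(x,u):=\{x':\exists u',\ (x',u')\in\Gamma(E),\ \|(x',u')-(x,u)\|\le\eta\}.$$

Let $\Gamma^\circ(E)$ consist of the pairs $(x,u)\in\Gamma(E)$ with $\operatorname{vol}P^E_\eta(x,u)>0$ for all $\eta>0$. This set increases with $E$.

**Lemma 4.** The set $\Gamma^\circ(E)$ is closed, and the $x$-projection of $\Gamma(E)\setminus\Gamma^\circ(E)$ is null. If $\Gamma(E)$ is a finite union of closed convex sets, then $\Gamma^\circ(E)$ is the union of those whose $x$-projection has interior points.

*Proof.* If $P^E_\eta(x,u)$ is null, no pair within $\eta/2$ of $(x,u)$ belongs to $\Gamma^\circ(E)$. Thus $\Gamma(E)\setminus\Gamma^\circ(E)$ is relatively open in $\Gamma(E)$. It is covered by countably many such relative neighborhoods, each with a null projection.

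A convex piece whose projection has interior contains a simplex whose projection has positive volume. Shrinking this simplex towards any point of the piece shows that the point lies in $\Gamma^\circ(E)$. A point in no such piece has a neighborhood that meets only pieces with null projections. ∎

We use two rules for imposing a margin $\rho\in(0,1]$:

$$\begin{aligned}
&\text{Rule I:}&& D_\rho:=D\ominus\rho\mathbb B,&&\Gamma_\rho(E):=\Gamma^\circ(E);\\
&\text{Rule II:}&& D_\rho:=D,&&\Gamma_\rho(E):=\Gamma(E\ominus\rho\mathbb B).
\end{aligned}$$

Rule I is always used together with Assumption 1, whereas Rule II allows any $\mu$. Under both rules, the sets do not shrink as $\rho$ decreases, and membership is a closed condition jointly in the point and $\rho$.

**Definition 5.** Let $Z,F$ be families with $F_q\subseteq Z_q$. A *plan* from $z$ in context $q$, of length $m\ge1$ and margin $\rho$, is a sequence $(\hat d_i,\xi_i,v_i,\zeta_i)_{i=1}^m$ such that, with $\zeta_0=z$,

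$$\xi_i=\zeta_{i-1}+\hat d_i,\quad \zeta_i=f(\xi_i,v_i),\quad \hat d_i\in D_\rho,\quad(\xi_i,v_i)\in\Gamma_\rho(Z_q),\quad(\xi_m,v_m)\in\Gamma_\rho(F_q). \tag{5}$$

**Definition 6.** The pair $(Z,F)$ is a *certificate* for the chosen rule if the following hold.

- **(Avoid)** $Z$ is invariant.
- **(Stay)** For each $q$, the set $F_q\subseteq Z_q$ satisfies (4).
- **(Reach)** For each $q$, every $z\in Z_q$ has a plan in context $q$.

The next two lemmas take the place of continuity of the value function.

**Lemma 7.** For each $N$, there is $\alpha\ge1$ with the following property. Suppose that $z$ has a plan of length $m\le N$ and margin $\rho$, and that $s:=\alpha\|z'-z\|<\rho$. Then $z'$ has a plan of length $m$ and margin $\rho-s$, whose entries differ from the original ones by at most $s$. In particular, the set of points that have a plan is open.

*Proof.* Under Rule I, replace $\hat d_1$ by $\hat d_1+z-z'$, keep all other entries, and take $\alpha=1$. Under Rule II, keep all $\hat d_i$ and $v_i$. Then $\xi_i$ moves by $A^{i-1}(z'-z)$ and $\zeta_i$ by $A^i(z'-z)$, so $\alpha=\max_{0\le i\le N}\|A^i\|$ works. ∎

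**Lemma 8.** Fix $q$, a compact set $E$ and $\eta>0$. There is $p>0$ such that

$$\mu\{d:\ z+d\in P^E_\eta(\xi,v)\}\ge p$$

whenever $\rho\ge\eta$, $\hat d\in D_\rho$, $\xi=z+\hat d\in S_q$ and $(\xi,v)\in\Gamma_\rho(E)$.

*Proof.* Under Rule I, cover the compact set $\Gamma^\circ(E)\cap(S_q\times U)$ by finitely many balls of radius $\eta/2$, centered at points $(\xi^j,v^j)$ of that set. Then $P^E_\eta(\xi,v)$ contains some $P^E_{\eta/2}(\xi^j,v^j)$, so its volume is at least a constant $\nu>0$. Moreover,

$$P^E_\eta(\xi,v)-z\subseteq\hat d+\eta\mathbb B\subseteq D.$$

Volume on $D$ is a finite measure that is absolutely continuous with respect to $\mu$. Hence Borel subsets of $D$ of volume at least $\nu$ have $\mu$-measure bounded away from zero.

Under Rule II, put $\eta'=\eta/(1+\|A\|)$. If $\|d-\hat d\|\le\eta'$, then $(z+d,v)$ lies in $\Gamma(E)$ and within $\eta$ of $(\xi,v)$. Cover $D$ by finitely many balls of radius $\eta'/2$ centered in $D$. Each has positive $\mu$-measure, and $\hat d+\eta'\mathbb B$ contains one of them. ∎

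### 4.2. Enforcing Certificates via MPC

Fix a certificate $(Z,F)$ and arbitrary continuous costs $\ell_q,c_q\ge0$. The function $\ell_q$ may be the quadratic stage cost of [1], while $c_q$ penalizes reliance on the noise. The MPC problem is

$$\begin{aligned}
V_q(x):=\min\quad& m+\frac1\rho+\ell_q(x,u)+\sum_{i=1}^m\big(\ell_q(\xi_i,v_i)+c_q(\hat d_i)\big)\\
\text{s.t.}\quad& x\in S_q,\quad (x,u)\in\Gamma(Z_q),\quad 1\le m\le N,\quad 0<\rho\le1,\\
&\text{(5) holds with }\zeta_0=f(x,u).
\end{aligned}\tag{6}$$

The variables are $u$, $m$, $\rho$ and the plan. The feedback law is

$$\kappa_q(x):=\begin{cases}\text{a minimizer of }\ell_q(x,u)\text{ subject to }(x,u)\in\Gamma(F_q),&x\in Y_q(F),\\ \text{the input }u\text{ of a global minimizer of (6)},&x\in Y_q(Z)\setminus Y_q(F).\end{cases}\tag{7}$$

Set $r_q=0$ on $Y_q(F)$ and $r_q=V_q$ on $Y_q(Z)\setminus Y_q(F)$. Call $N$ *admissible* if, for each $q$, every point of $Z_q$ has a plan of length at most $N$.

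**Theorem 9.** Let $(Z,F)$ be a certificate for Rule II, or for Rule I under Assumption 1. Then all sufficiently large $N$ are admissible. For each admissible $N$, the following hold, where $x^+=f(x,\kappa_q(x))+d$.

1. Problem (6) is feasible exactly on $Y_q(Z)$. On this set, $V_q$ is bounded and $\kappa_q$ can be chosen Borel.
2. If $x\in Y_q(Z)$, $d\in D$ and $x^+\in G_{qq'}$, then $x^+\in Y_{q'}(Z)\subseteq S_{q'}$.
3. If $x\in Y_q(F)$ and $d\in D$, then $x^+\in R_q\cap Y_q(F)$.
4. There is $p\in(0,1)$ such that, for all $q$ and all $x\in Y_q(Z)\setminus Y_q(F)$,
$$\mu\{d:\ r_q(x^+)\le r_q(x)-\tfrac12\}\ge p.$$
5. There is an integer $L\ge1$ such that, for all $x_0\in Y_{q_0}(Z)$, all environments, $k\ge0$ and $t\ge1$,
$$\mathbb P\big(q_k=\dots=q_{k+t},\ x_{k+t}\notin R_{q_k}\big)\le(1-p^L)^{\lfloor(t-1)/L\rfloor}. \tag{8}$$

Consequently, (7) wins from every $(x,q)$ with $x\in Y_q(Z)$.

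*Proof.* By Lemma 7, a plan from $z$ provides plans of the same length and half the margin on a neighborhood of $z$. Finitely many such neighborhoods cover each $Z_q$, so all large $N$ are admissible. Fix an admissible $N$. The same argument, applied to plans of length at most $N$, gives one positive margin that is attainable from all points of all $Z_q$.

1\) Feasibility requires $x\in Y_q(Z)$, and admissibility gives the converse. All predicted states lie in $Z_q+D\subseteq S_q$. Together with the common margin, this yields a bound $2\le V_q\le\bar V$ that is uniform in $q$.

We may therefore restrict (6) to $\rho\ge1/\bar V$. The feasible tuples of states and decision variables then form a compact set, on which the cost is continuous. A continuous function on a closed subset of a product of compact metric spaces has a lower semicontinuous partial minimum and a Borel minimizer [21, Prop. 7.33]. This applies to both cases of (7).

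2\) In both cases of (7), $f(x,\kappa_q(x))\in Z_q$. The claim follows from invariance of $Z$.

3\) Here $x^+\in F_q+D\subseteq R_q\cap\operatorname{Pre}(F_q)$, and $x^+\in S_q$ by item 2.

4\) Take the optimal plan at $x$. Its margin satisfies $\rho\ge1/\bar V$. Let $0<\eta\le1/\bar V$, to be fixed below. Put $E=F_q$ if $m=1$, and $E=Z_q$ otherwise. By Lemma 8, with probability at least some $p(\eta)\in(0,1)$ independent of $x$ and $q$, there is $u^+$ with

$$(x^+,u^+)\in\Gamma(E),\qquad\|(x^+,u^+)-(\xi_1,v_1)\|\le\eta.$$

Assume this event. If $m=1$, then $x^+\in Y_q(F)$, so $r_q(x^+)=0\le r_q(x)-2$.

If $m\ge2$, steps $2,\dots,m$ form a plan from $\zeta_1$. The number $s=\alpha\|f(x^+,u^+)-\zeta_1\|$ tends to zero uniformly as $\eta\to0$, because $f$ is uniformly continuous on $S_q\times U$. Once $s\le1/(2\bar V)$, Lemma 7 moves this plan to $f(x^+,u^+)$. Together with $u^+$, the moved plan is feasible for (6) at $x^+$.

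Compare its cost with $V_q(x)$. The length falls by one, and the nonnegative terms $\ell_q(x,u)$ and $c_q(\hat d_1)$ disappear. The margin term grows by

$$\frac1{\rho-s}-\frac1\rho\le2\bar V^2s.$$

There are at most $2N$ other terms. Their arguments remain in $S_q\times U$ or $D$, and move by at most $\max\{\eta,s\}$. By uniform continuity, we can fix $\eta$, independently of $x$ and $q$, so that all increases total at most $1/2$. Then $r_q(x^+)\le V_q(x^+)\le V_q(x)-1/2$.

5\) Put $L=\lceil2\bar V\rceil$, and freeze the environment after time $k$, with $q=q_k$. This does not change the trajectory up to time $k+t$ on the event $q_k=\dots=q_{k+t}$.

Since $0\le r_q\le\bar V$, item 4 and the Markov property show that, from any state of $Y_q(Z)$, the set $Y_q(F)$ is reached within $L$ steps with probability at least $p^L$. By item 3, $x_{k+t}\notin R_q$ requires that this set was not reached by time $k+t-1$. This proves (8).

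For each $k$, the bounds (8) are summable in $t$. The Borel–Cantelli lemma therefore gives $\Diamond\Box q\Rightarrow\Diamond\Box R_q$ almost surely. Item 2 gives the safety part of (2). ∎

### 4.3. Completeness via Trap Removal

An invariant family may contain *traps*, that is, points without a plan. We remove each trap together with all points whose successor set overlaps the interior of its own. Use Rule I, start from $Z^0=\operatorname{Inv}((S_q\ominus D)_q)$, and put

$$\begin{aligned}
F^j_q&:=\operatorname{Ker}_q(Z^j_q),\\
T^j_q&:=\{z\in Z^j_q:\ z\text{ has no plan in context }q\text{ for }(Z^j,F^j)\},\\
Z^{j+1}&:=\operatorname{Inv}\Big(\big(Z^j_q\setminus(T^j_q+\operatorname{int}D-D)\big)_q\Big).
\end{aligned}\tag{9}$$

The removed sets are open, so each $Z^j$ is a family. Each $T^j_q$ is compact by Lemma 7. Stop when all $T^j_q$ are empty, and call the last pair $(Z^\star,F^\star)$.

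**Theorem 10 (Completeness).** Under Assumption 1, recursion (9) stops at an index

$$j\le\sum_{q\in Q}\frac{\operatorname{vol}(S_q)}{\operatorname{vol}(D)}.$$

The pair $(Z^\star,F^\star)$ is a certificate for Rule I, and $Y_q(Z^\star)=\mathrm{Win}_q$ for every $q$.

*Proof.* 1) *Termination.* We use a volume count familiar from the theory of random maps [22]. Let $t\in T^j_q$ and $t'\in T^{j'}_q$ with $j'>j$. Then $t'\in Z^{j+1}_q$, so $t'\notin t+\operatorname{int}D-D$. Hence $t+\operatorname{int}D$ and $t'+\operatorname{int}D$ are disjoint subsets of $S_q$, each of volume $\operatorname{vol}(D)$. Thus $T^j_q$ is nonempty for at most $\operatorname{vol}(S_q)/\operatorname{vol}(D)$ indices $j$, which gives the bound.

The last pair is a certificate by construction, so $Y_q(Z^\star)\subseteq\mathrm{Win}_q$ by Theorem 9.

2\) *The sets $F^j_q$ and $T^j_q$ are disjoint.* Let $z\in F^j_q$. The set $z+\operatorname{int}D\subseteq\operatorname{Pre}(F^j_q)$ has positive volume. By Lemma 4, it contains a point $\xi$ with $(\xi,v)\in\Gamma^\circ(F^j_q)$ for some $v$. Since $\xi-z\in D_\rho$ for small $\rho$, this is a plan of length one.

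3\) *Every winning policy respects every $Z^j$.* For $j=0$, this follows from Lemma 3(a,b). Assume it for $j$. Suppose that, for some environment and some $k$ and $q$, with positive probability

$$q_k=q,\qquad z_k\in T^j_q+\operatorname{int}D-D.$$

On this event, $z_k+D$ meets the open set $O:=T^j_q+\operatorname{int}D$. Hence $\mathcal E:=\{q_k=q,\ x_{k+1}\in O\}$ has positive probability. Freeze the environment after time $k$.

For $l\ge1$, the law of $x_l$ is absolutely continuous. By Lemma 4 and the induction hypothesis, almost surely on $\mathcal E$,

$$(x_l,u_l)\in\Gamma^\circ(Z^j_q)\quad\text{and}\quad d_l\in\operatorname{int}D\qquad\text{for all }l>k.$$

Let $l>k$ and suppose that $x_l\in O$, say $x_l=t+\hat d$ with $t\in T^j_q$ and $\hat d\in\operatorname{int}D$. If $z_l$ had a plan, we could prefix the step $(\hat d,x_l,u_l,z_l)$ and reduce the margin to obtain a plan from $t$. This is impossible. Therefore $z_l\in T^j_q$, and so $x_{l+1}\in O$.

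By induction, $z_l\in T^j_q$ for all $l>k$. Since $T^j_q$ is compact, $\Omega\subseteq T^j_q\subseteq Z^j_q$. By Lemma 3(c), $\Omega$ is nonempty and satisfies (4), so $\Omega\subseteq F^j_q$. This contradicts step 2.

The policy therefore respects the argument of $\operatorname{Inv}$ in (9). By Lemma 3(b), it respects $Z^{j+1}$.

4\) *Conclusion.* If a policy wins from $(x,q)$, then $x\in S_q$, and $f(x,u_0)\in Z^\star_q$ almost surely by step 3. Hence $x\in Y_q(Z^\star)$. ∎

**Corollary 11 (Main Result).** Under Assumption 1, there is $N_0$ such that the following holds for all $N\ge N_0$ and all continuous nonnegative costs. Problem (6), built from $(Z^\star,F^\star)$ with Rule I, is feasible at $(x,q)$ if and only if some policy wins from $(x,q)$. The controller (7) solves Problem 2 and satisfies items 2–5 of Theorem 9. The sets $\mathrm{Win}_q$ are compact. These sets, $N_0$ and the controller depend on $\mu$ only through $D$.

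*Proof.* Combine Theorems 9 and 10. The sets $Y_q(Z^\star)$ are compact, and $\mu$ enters (6), (7) and (9) only through $D$. ∎

Thus a bounded function with a uniform probabilistic decrease, the kind of certificate that [1] uses as a sufficient condition, exists whenever the task is solvable. The proofs for Rule I used only continuity of $f$. Corollary 11 therefore also holds for nonlinear systems $x_{k+1}=f(x_k,u_k)+d_k$ with $f$ continuous.

## 5. Explicit Horizons via Convexity and Stabilizability

Corollary 11 gives no value for $N_0$, and $\operatorname{Inv}$ and $\operatorname{Ker}$ need not be computable in finitely many steps. The first case below gives an explicit horizon and convex online problems. The second gives a finite construction and removes Assumption 1.

### Case 1: One Task with Convex Data

We drop the index $q$. A set $Y$ is *robustly controlled invariant* if each $x\in Y$ has an input $u\in U$ with $f(x,u)+D\subseteq Y$.

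**Theorem 12.** Let Assumption 1 hold, let there be one context, and let $S,R,U,D$ be convex. Suppose that $\bar d+\gamma\mathbb B\subseteq D$ with $\gamma>0$, and let $Z^0,F^0$ be as in (9).

If $F^0=\emptyset$, then $\mathrm{Win}=\emptyset$. Otherwise $Z^\star=Z^0$, the set $\mathrm{Win}$ is the largest robustly controlled invariant subset of $S$, and every integer

$$N>\operatorname{diam}(S)/\gamma$$

is admissible. For convex costs, (6) is then a minimum of $N$ convex programs.

*Proof.* If $F^0=\emptyset$, there are no plans, so $Z^\star=\emptyset$. Assume that $F^0\ne\emptyset$.

The set $Z^0$ is convex because $\Phi$ preserves convexity. The convex hull of $F^0$ lies in $Z^0$ and satisfies (4), so $F^0$ is convex too. For $E\in\{Z^0,F^0\}$, the projection of the convex set $\Gamma(E)$ contains $E+D$. Hence $\Gamma^\circ(E)=\Gamma(E)$ by Lemma 4.

Take $a_0=z\in Z^0$ and $b_0\in F^0$. By invariance and (4), there are inputs $u^a_i,u^b_i\in U$ with

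$$a_i=f(a_{i-1}+\bar d,u_i^a)\in Z^0,\qquad b_i=f(b_{i-1}+\bar d,u_i^b)\in F^0.$$

For $i=1,\dots,N$, put $\theta_i=i/N$ and

$$\zeta_i=(1-\theta_i)a_i+\theta_ib_i,\qquad v_i=(1-\theta_i)u^a_i+\theta_iu^b_i,\qquad \hat d_i=\bar d+\frac{b_{i-1}-a_{i-1}}N.$$

Then $\xi_i:=\zeta_{i-1}+\hat d_i=(1-\theta_i)a_{i-1}+\theta_ib_{i-1}+\bar d$, so $f(\xi_i,v_i)=\zeta_i\in Z^0$. Moreover, $\zeta_N\in F^0$ and $\|\hat d_i-\bar d\|\le\operatorname{diam}(S)/N<\gamma$. This is a plan of length $N$. Hence $Z^\star=Z^0$ and $\mathrm{Win}=Y(Z^0)$.

The set $Y(Z^0)$ is robustly controlled invariant. If $Y'\subseteq S$ is another such set, so is its closure, and we may take $Y'$ compact. Then $Y'\ominus D$ is invariant, so $Y'\subseteq Y(Y'\ominus D)\subseteq Y(Z^0)$.

Finally, fix $m$. All constraints of (6) are convex, including $\hat d_i+\rho\mathbb B\subseteq D$ jointly in $(\hat d_i,\rho)$. The term $1/\rho$ is convex as well. ∎

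### Case 2: Arbitrary Bounded Noise

Let $(A,B)$ be stabilizable. Choose $K$ and a norm with $\|A+BK\|\le\lambda<1$. The norm can be taken polyhedral: for $\lambda$ strictly between the spectral radius of $A+BK$ and $1$, use $\max_{0\le i<i_0}\lambda^{-i}\|(A+BK)^ix\|_\infty$ with $i_0$ large.

For $\varepsilon\in(0,1]$, the *tightened problem* has data

$$S'_q=S_q\ominus\varepsilon\mathbb B,\quad R'_q=R_q\ominus\varepsilon\mathbb B,\quad U'=U\ominus2\varepsilon K\mathbb B,\quad G'_{qq'}=G_{qq'}+\varepsilon\mathbb B.$$

We write $\operatorname{Pre}'$, $\Phi'$ and $\mathrm{Win}'_q$ for its operators and winning regions, with $\mathrm{Win}'_q=\emptyset$ if $U'=\emptyset$. Put

$$\delta:=\frac{(1-\lambda)\varepsilon}5,\qquad M:=\Big\lfloor\Big(1+\frac{2\max_q\operatorname{diam}S_q}{\delta}\Big)^n\Big\rfloor.$$

By comparing volumes of balls, $S'_q\ominus D$ contains at most $M$ points at pairwise distances greater than $\delta$.

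A *chain* from $z$ for compact sets $(E,F)$ is a sequence $z=y_0,\dots,y_m$ in $E$, with $0\le m<M$, such that

$$y_i\in f(y_{i-1}+\delta\mathbb B+D,\ U')\quad(1\le i\le m),\qquad y_m\in F+2\delta\mathbb B.$$

In place of (9), start from $Z^0_q=S'_q\ominus D$ and $F^0_q=Z^0_q\cap(R'_q\ominus D)$, and iterate

$$\begin{aligned}
Z^{j+1}_q&:=\{z\in\Phi'(Z^j)_q:\ z\text{ has a chain for }(Z^j_q,F^j_q)\},\\
F^{j+1}_q&:=F^j_q\cap Z^{j+1}_q\cap\big(\operatorname{Pre}'(F^j_q)\ominus D\big).
\end{aligned}\tag{10}$$

These sets are compact. Stop at the first $j$ such that, for all $q$,

$$Z^j_q\subseteq Z^{j+1}_q+\delta\mathbb B,\qquad F^j_q\subseteq F^{j+1}_q+\delta\mathbb B. \tag{11}$$

Return $Z_q:=Z^{j+1}_q+\varepsilon\mathbb B$ and $F_q:=F^{j+1}_q+\varepsilon\mathbb B$. Stopping at a small change and then inflating follows the treatment of safety by Rungger and Tabuada [23]. The error feedback in the proof is that of tube MPC [4].

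**Theorem 13.** Let $(A,B)$ be stabilizable and let $\mu$ be any compactly supported law. Iteration (10) stops at an index $j\le2|Q|M$. Its output is a certificate for Rule II, the horizon $N=M$ is admissible, and

$$\mathrm{Win}'_q\subseteq Y_q(Z)\subseteq\mathrm{Win}_q\qquad\text{for all }q.$$

Thus (7) wins the original problem, with the guarantees of Theorem 9, wherever the tightened problem is solvable.

*Proof.* 1) *Termination.* Each failure of (11) selects one of $2|Q|$ decreasing sequences of sets, and a point of its current set at distance greater than $\delta$ from the next set. Points selected for the same sequence are more than $\delta$ apart. Hence each sequence is selected at most $M$ times.

2\) *The output is a certificate.* Let $j$ be the final index. If $v\in U'$ and $\|e\|\le\varepsilon+3\delta\le2\varepsilon$, then $v+Ke\in U$ and

$$\|f(x+e,v+Ke)-f(x,v)\|\le\lambda(\varepsilon+3\delta)\le\varepsilon-2\delta. \tag{12}$$

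Together with (11), this gives

$$f(x,v)\in Z^j_q\ \Longrightarrow\ f(x+e,v+Ke)\in Z^{j+1}_q+(\varepsilon-\delta)\mathbb B\subseteq Z_q\ominus\delta\mathbb B. \tag{13}$$

The same implication holds with $F$ in place of $Z$.

Write $z\in Z_q$ as $y+e$, with $y\in Z^{j+1}_q$ and $\|e\|\le\varepsilon$. Let $d\in D$ and $z+d\in G_{qq'}$. Then $y+d\in G'_{qq'}$, so $y+d\in S'_{q'}\cap\operatorname{Pre}'(Z^j_{q'})$. By (13), $z+d\in Y_{q'}(Z)$. This proves (Avoid).

If instead $y\in F^{j+1}_q$, then $y+d\in R'_q\cap\operatorname{Pre}'(F^j_q)$, so $y+e+d\in R_q\cap\operatorname{Pre}(F_q)$. Since $F_q\subseteq Z_q$, this proves (Stay).

For (Reach), take a chain from $y_0=y$. Write $y_i=f(\tilde y_{i-1}+\hat d_i,v'_i)$, where $\|\tilde y_{i-1}-y_{i-1}\|\le\delta$, $\hat d_i\in D$ and $v_i'\in U'$. Starting from $\zeta_0=z$, use the disturbances $\hat d_i$ and the inputs

$$v_i=v'_i+K(\zeta_{i-1}-\tilde y_{i-1}).$$

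By induction, (12) and (13) give $\|\zeta_i-y_i\|\le\varepsilon$ for all $i$, and $\zeta_i\in Z_q\ominus\delta\mathbb B$ for $i\ge1$.

By (11), $\zeta_m$ is within $\varepsilon+3\delta$ of some $y^\star\in F^{j+1}_q$. For any $d\in D$, we have $y^\star+d\in\operatorname{Pre}'(F^j_q)$. One more application of (13) therefore ends in $F_q\ominus\delta\mathbb B$. We have built a plan of length $m+1\le M$ and margin $\delta$. Theorem 9 now gives $Y_q(Z)\subseteq\mathrm{Win}_q$.

3\) *The output covers $\mathrm{Win}'_q$.* Fix a winning policy for the tightened problem. We prove two statements by induction on $j$:

- the policy respects $Z^j$;
- against every environment, $\Omega\subseteq F^j_q$ almost surely on the event that $q_k=q$ eventually.

Lemma 3(a,c) gives both for $j=0$. Assume them for $j$. Fix an environment and a time $k$, and freeze the environment after $k$. This leaves $(q_k,z_k)$ unchanged. Almost surely, with $q=q_k$, all $z_l$ with $l\ge k$ lie in $Z^j_q$, and $z_{l^\star}\in F^j_q+\delta\mathbb B$ for some $l^\star\ge k$.

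We shorten this path. Put $y_0=z_k$. Given $y_i$, let $l$ be the last index in $[k,l^\star]$ with $\|z_l-y_i\|\le\delta$. Stop if $l=l^\star$, and otherwise put

$$y_{i+1}=z_{l+1}=f(z_l+d_l,u_{l+1}).$$

The selected points are pairwise more than $\delta$ apart, so there are at most $M$ of them. The last one lies in $F^j_q+2\delta\mathbb B$. They thus form a chain from $z_k$. Together with Lemma 3(b), this shows that $Z^{j+1}$ is respected.

On the event that $q_k=q$ eventually, it follows that $\Omega\subseteq Z^{j+1}_q$. Lemma 3(c) also gives $\Omega+D\subseteq\operatorname{Pre}'(\Omega)\subseteq\operatorname{Pre}'(F^j_q)$. Hence $\Omega\subseteq F^{j+1}_q$, which completes the induction.

At time zero, we obtain $x_0\in S_{q_0}$ and $z_0\in Z_{q_0}$. Therefore $x_0\in Y_{q_0}(Z)$. ∎

Suppose that $S_q$, $R_q$, $U$, $D$ and the complements of the guards are finite unions of polyhedra, that $\mathbb B$ is a polytope, and that all numerical data are rational. Each step of (10) and (11) is then a quantified Boolean combination of linear inequalities, which Fourier–Motzkin elimination evaluates exactly. Theorem 13 thus gives a terminating algorithm that uses no grid. We make no claim of low complexity.

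## 6. Examples

All examples are scalar and have one context.

**Example 14 (Nominal feasibility is insufficient).** Let $x^+=2x+u+d$, with $U=[-1,1]$ and $d$ uniform on $[-0.3,0.3]$. Take the workspace $[-3,3]$, the avoid set $(2,\infty)$, and the target $[-0.5,0.5]$, which $u=-2x$ keeps robustly invariant.

In the scheme of [1], choose horizon one, stage cost $x^2+u^2$, terminal cost $11x^2$ and terminal set $[-0.9,0.9]$. On that set, use the terminal law $u=-10x/9$. The terminal assumption holds because $11(1-64/81)\ge1+100/81$. The scheme is therefore feasible at $x_0=0.8$.

However, $d\ge0.25$ implies $x^+-0.75\ge2(x-0.75)$ for every input. Under every policy, $x_5\ge2.35$ with probability at least $12^{-5}$. The almost-sure conclusion of [1, Cor. 10] thus needs a further hypothesis, even on the terminal set. Theorem 12 gives the exact region $\mathrm{Win}=[-0.7,0.7]$.

**Example 15 (The noise must be used).** Let $x^+=x+u+d$, with $U=[-3,3]$ and $d$ uniform on $[-1,1]$. For $b\ge2$, take

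$$S=[-b,0]\cup[1.5,3.5],\qquad R=[1.5,3.5].$$

The input can cancel the noise, so (9) starts with $Z^0=[1-b,-1]\cup\{2.5\}$ and $F^0=\{2.5\}$. Lemma 4 gives $\Gamma^\circ=\Gamma$ for both sets. From the left interval, a plan moves to $-1$ with $\hat d=0$, and then crosses with $\hat d=0.75$ and $v=2.75$. Hence $\mathrm{Win}=S$, and our controller wins on all of $S$.

From $x<-1/2$, every robustly safe input gives $z\le-1$. Along the disturbance sequence $d\equiv0$, the strip is therefore never crossed. No controller can guarantee safe arrival for all disturbance sequences from $[-b,-1/2)$. The MPC of [1], with a terminal set on the side of the target, is infeasible there for every horizon. As $b\to\infty$, the fraction of $\mathrm{Win}$ covered by these approaches tends to zero.

Every tightened problem is unsolvable here, because its target is shorter than $D$. So Corollary 11 is not a limiting case of Theorem 13.

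**Example 16 (The convex horizon bound).** Let $x^+=x+u+d$, with $U=D=[-\gamma,\gamma]$, uniform noise, $S=[0,b]$, $R=[0,2\gamma]$ and $b>2\gamma$. Then $Z^0=[\gamma,b-\gamma]$ and $F^0=\{\gamma\}$. Each step of a plan moves by less than $2\gamma$, so admissibility requires $N>b/(2\gamma)-1$. Theorem 12 shows that $N>b/\gamma$ suffices.

**Example 17 (Assumption 1 cannot be dropped).** Let $x^+=2x+u$ without noise, with $U=[-1,1]$, $S=[-2,2]$ and $R=[-1/2,1/2]$. Then $\mathrm{Win}=(-1,1)$, which is not compact. Since $1-x^+\le2(1-x)$, the arrival time tends to infinity as $x_0\uparrow1$, whatever the policy. No bound of the form (8) holds on the whole winning region.

## 7. Conclusions

For compact input and safe sets, closed targets and bounded nondegenerate noise, one finite-horizon MPC per context realizes specification (2) from every state at which it is realizable. The controller stays feasible under disturbances and permitted switches, and its arrival times have geometric tails. For stabilizable systems with any bounded noise law, a finite construction gives the same guarantees wherever a slightly tightened problem is solvable.

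Three limits remain. The exact sets are defined through possibly infinite iterations. Outside the convex case, the online problem is nonconvex and is assumed to be solved globally. Finally, completeness is proved for (2), and not for general temporal logic formulas or forced switches.
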